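\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem*{keywords}{Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\CV}{{\rm CV}}
\newcommand{\WAIC}{{\rm WAIC}}
\newcommand{\hw}{\hat w}
\newcommand{\eps}{\varepsilon}

\title{Critical Dimensions for the Equivalence of Bayesian Cross Validation and WAIC in Predictive Prior Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each fixed smooth prior in a regular model, Bayesian cross validation (CV) and the widely applicable information criterion (WAIC) differ by $O_p(n^{-3})$. They have therefore been regarded as equivalent tools for prior design. We determine how far this equivalence extends when the candidate priors are unrestricted, in a class of correctly specified location models.

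Three results are proved. Firstly, we find the asymptotic minimum of WAIC over all priors. In the $d$ dimensional normal model it equals the minimum of CV with probability tending to one if $d\le5$, to $e^{-1/2}$ if $d=6$, and to zero if $d\ge7$. This disproves an inequality stated by Watanabe (2015). Secondly, the optimal prior for WAIC has the same first order generalization error as that for CV if and only if $d\le9$. In Student models its error is of order $n^{-\alpha}$ up to logarithms, where $\alpha$ can be any number in $(0,1)$, while CV keeps the order $1/n$. Lastly, one hyperparameter separates the criteria in an unrealizable normal model. CV selects the scale of a Cauchy prior predicted by the second order theory. WAIC selects an exponentially small scale, and its generalization loss is smaller by a constant.
\end{abstract}

\begin{keywords}
Hyperparameter, Cross validation, WAIC, Extreme values, Critical dimension
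\end{keywords}

\section{Introduction}

A prior is often chosen by minimizing an estimate of the generalization loss. The two standard estimates are CV and WAIC. \citet{W10} proved that they differ by $O_p(n^{-2})$, even in singular models. For regular models, \citet{W15} improved this to $O_p(n^{-3})$ and found the common term of order $n^{-2}$ through which they depend on the prior. He concluded that they are asymptotically equivalent as optimizers of a hyperparameter; see also \citet{W22}.

These expansions concern a fixed prior, whereas an optimizer searches a whole family, which is usually not compact. Section 7.2 of \citet{W15} considers this point. It states that no proper prior makes CV or WAIC smaller than the point mass at the maximum likelihood estimator does, so that both criteria return to maximum likelihood when the family is too rich. This leaves three problems.

The first is the minimum value. The statement for CV follows from Jensen's inequality. We show that the statement for WAIC is false, and we find exactly when it holds asymptotically in a class of location models. In the other cases we obtain the leading constant of the gap, or its limit law.

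The second is the generalization loss of the selected prior. We show that CV keeps the rate $1/n$ over every family that contains a reasonable prior. We give the sharp corresponding rate for WAIC, and the exact order of the additional loss of its global optimizer.

The last is whether a rich family is needed to separate the criteria. We give an example with a single scale hyperparameter. The second order term has a unique nondegenerate minimum, CV finds it, and WAIC does not.

It is known that WAIC can be inaccurate when some observations are influential \citep{VGG}, and that it is biased for priors whose strength grows with $n$ \citep{Nino,Iba}. Optimizing a mixture predictive distribution is known to improve on Bayesian prediction under misspecification \citep{Mase,Lai,McL}. Those works use objectives other than WAIC. We know of no earlier result on the global minimum of WAIC over priors. Our proofs borrow two ideas from the theory of mixtures, the consistency argument of \citet{KW} and the convex duality of \citet{Lind}. That the likelihood of a mixture can overfit on a noncompact parameter set goes back to \citet{Hart}.

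Sections 2 and 3 give the definitions and the theorems, and Section 4 gives examples. Sections 5 and 6 contain the lemmas and the proofs. Sections 7 and 8 discuss the results and what remains open.

\section{Basic Definitions in Bayesian Statistical Learning}

Let $X_1,\dots,X_n$ be independent with density $q(x)$, and let $p(x|w)$, $w\in\RR^d$, be a statistical model. We write $P_nf=\frac1n\sum_if(X_i)$ and $Qf=\int fq\,dx$. For a finite measure $\mu$ on the parameter set, $\mu(f)=\int f\,d\mu$, $\|\mu\|$ is the total mass, and $p_\mu(x)=\int p(x|w)\,d\mu(w)$.

A prior $\varphi$ is any measure whose posterior $\rho$ is a probability measure. The generalization loss, the training loss, and the criteria depend on $\varphi$ only through $\rho$:
\begin{gather*}
G(\rho)=-Q\log p_\rho,\qquad T(\rho)=-P_n\log p_\rho,\qquad
V(\rho)=P_n{\rm Var}_\rho[\log p(X|w)],\\
\WAIC(\rho)=T(\rho)+V(\rho),\qquad
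\CV(\rho)=P_n\log\int\frac{d\rho(w)}{p(X|w)} .
\end{gather*}
Here $V$ is the functional variance divided by $n$, and the value $+\infty$ is allowed. We also write $G(\varphi)$, $\CV(\varphi)$ and $\WAIC(\varphi)$.

Let $L(w)=-P_n\log p(X|w)$ and ${\cal L}(w)=-Q\log p(X|w)$. Their minimizers are $\hw$ and $w_0$, and $L_0={\cal L}(w_0)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\CV(\rho)\ge\rho(L)\ge L(\hw)=\CV(\delta_{\hw})=\WAIC(\delta_{\hw}).
\end{equation}
So the minimum of CV over all priors is $L(\hw)$. We study
\[
D_n=L(\hw)-\inf_\varphi\WAIC(\varphi)\ \ge0 .
\]
The inequality stated by \citet{W15} says that $D_n=0$.

It can be refuted by hand. Take the model ${\cal N}(w,1)$ and the sample $\{4,-4\}$, so that $\hw=0$. The derivative of $\WAIC((1-\eps)\delta_0+\eps\delta_4)$ at $\eps=0$ is
\[
1-\tfrac12(e^{8}+e^{-24})+\tfrac12(8^2+24^2)<0 .
\]
The question is what happens for large samples, in particular when the model is correct.

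\section{Main Results}

\subsection{Definitions and Conditions}

Theorems 1 and 2 concern the location models
\begin{equation}\label{eq:model}
p(x|w)=c_0e^{-U(x-w)},\qquad U(x)=\gamma\int_0^{|x|}t(1+t^2)^{\beta/2-1}dt,\qquad x,w\in\RR^d .
\end{equation}
Here $0\le\beta\le2$ and $\gamma>0$, with $\gamma>d$ if $\beta=0$. The case $\beta=2$ is normal, $\beta=1$ is hyperbolic, and $\beta=0$ is Student. These models are analytic and identifiable, and their Fisher information is positive definite. The true distribution is realizable, and by translation we take $q(x)=p(x|0)$.

Let $\omega_d$ be the volume of the unit ball. Integration in polar coordinates gives, as $t\to\infty$,
\begin{equation}\label{eq:tail}
P(U(X)>t)\sim
\begin{cases}
\kappa\,t^{d/\beta-1}e^{-t},&\kappa=c_0\omega_d(d/\beta)(\beta/\gamma)^{d/\beta}\quad(\beta>0),\\
\kappa\,e^{-\alpha t},&\kappa=c_0\omega_dd/(\gamma-d)\quad(\beta=0),
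\end{cases}
\end{equation}
where $\alpha=1-d/\gamma$ if $\beta=0$. If $\beta>0$ we set $\alpha=1$.

\vskip3mm\noindent{\bf Definition.} Put $u=\log n$ and
\[
\zeta_i=\frac{e^{U(X_i)}}{nu^2},\qquad
\Lambda_n=nP(\zeta_1>1)\sim
\begin{cases}\kappa\,u^{d/\beta-3}&(\beta>0),\\ \kappa\,n^{1-\alpha}u^{-2\alpha}&(\beta=0).\end{cases}
\]
Let $\psi(z)=\log z-1+1/z$ for $z>1$, and $\psi(z)=0$ for $z\le1$.

\vskip3mm\noindent{\bf Explanation.} Moving a small posterior mass $\eps$ to an outlying $X_i$ lowers $nT$ by about $\log(1+\eps e^{U(X_i)})$ and raises $nV$ by about $n\eps u^2$. The best net gain is $\psi(\zeta_i)$. The main task is to prove that no prior does better than collecting these gains.

\subsection{Main Theorems}

We write ``w.h.p.'' for ``with probability tending to one''. By Lemma 1 below, the theorems are unchanged if the infima are restricted to finite normal mixture priors, which are proper, smooth and positive.

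\begin{Theorem}
In the model (\ref{eq:model}), $nD_n=\sum_{i=1}^n\psi(\zeta_i)+o_p(\Lambda_n)$. Moreover:\\
(1) If $d<3\beta$, then $P(D_n=0)\to1$.\\
(2) If $d=3\beta$, then $P(D_n=0)\to e^{-\kappa}$, and $nD_n$ converges in law to $\sum_j\psi(Z_j)$, where $\{Z_j\}$ is a Poisson process on $(1,\infty)$ with intensity $\kappa z^{-2}dz$.\\
(3) If $d>3\beta$, then $nD_n/\Lambda_n\to1/(\alpha(\alpha+1))$ in probability.
\end{Theorem}

In the next theorem the priors are selected using the sample.

\begin{Theorem}
Consider the model (\ref{eq:model}).\\
(1) If $\CV(\varphi_n)\le L(\hw)+O_p(1/n)$, then $G(\varphi_n)-L_0=O_p(1/n)$. If $\varphi_n$ minimizes $\CV$ over all priors up to $o_p(1/n)$, then $G(\varphi_n)=G(\delta_{\hw})+o_p(1/n)$.\\
(2) If $\WAIC(\varphi_n)\le L(\hw)+O_p(1/n)$, then $G(\varphi_n)-L_0=O_p((1+\Lambda_n)/n)$. This is sharp. If $d>3\beta$, there are $c>0$ and priors $\varphi_n$ such that w.h.p.
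\[
\WAIC(\varphi_n)<L(\hw),\qquad G(\varphi_n)-L_0\ge c\Lambda_n/n .
\]
(3) Let $\varphi_n$ minimize $\WAIC$ over all priors up to $o_p(1/n)$. If $d<5\beta$, then $G(\varphi_n)=G(\delta_{\hw})+o_p(1/n)$. If $d\ge5\beta$, there are constants $0<c<C$ such that w.h.p.
\[
\frac{c\Lambda_n}{n(\log n)^2}\le G(\varphi_n)-G(\delta_{\hw})\le\frac{C\Lambda_n}{n(\log n)^2}.
\]
\end{Theorem}

In regular theory a fixed smooth positive prior has CV and WAIC equal to $L(\hw)+O_p(1/n)$. Hence the bounds in (1) and (2) apply to the optimizer over any family that contains such a prior.

The third theorem needs only one hyperparameter.

\begin{Theorem}
Let the model be ${\cal N}(w,1)$, the true distribution ${\cal N}(w_0,\sigma^2)$, and the prior $\varphi_\tau(w)=\tau/(\pi(\tau^2+w^2))$, $\tau>0$. Assume
\begin{equation}\label{eq:over}
e^{(\sigma^2-1)w_0^2/2}-1>\sigma^2w_0^2+w_0^4/4 .
\end{equation}
Let $\tau_C$ minimize $\CV(\varphi_\tau)$ up to $o_p(n^{-2})$, and let $\tau_W$ minimize $\WAIC(\varphi_\tau)$ up to $o_p(1)$. Then, in probability,
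\[
\tau_C^2\to\tau_*^2=\frac{7+3\sigma^2}{1+\sigma^2}\,w_0^2,\qquad \frac{\log\tau_W}{n}\to-\frac{w_0^2}{2}.
\]
Moreover, for a constant $\Delta>0$,
\[
G(\varphi_{\tau_C})=L_0+o_p(1),\qquad G(\varphi_{\tau_W})\le L_0-\Delta+o_p(1).
\]
\end{Theorem}

\section{Examples}

\subsection{Normal Distribution}

For ${\cal N}(w,I_d)$ we have $\beta=2$ and $\kappa=1/\Gamma(d/2)$. Let $\varphi_n$ be as in Theorem 2(3). In the table, $\asymp$ means bounded above and below by constant multiples w.h.p.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$d$ & $nD_n$ & $n\{G(\varphi_n)-G(\delta_{\hw})\}$\\ \hline
$1,\dots,5$ & $0$ w.h.p. & $o_p(1)$\\
$6$ & compound Poisson, $P(D_n=0)\to e^{-1/2}$ & $o_p(1)$\\
$7,8,9$ & $\sim(\log n)^{d/2-3}/(2\Gamma(d/2))$ & $o_p(1)$\\
$\ge10$ & $\sim(\log n)^{d/2-3}/(2\Gamma(d/2))$ & $\asymp(\log n)^{d/2-5}$\\ \hline
\end{tabular}
\end{center}
For the hyperbolic model, the critical dimensions are $3$ and $5$ instead of $6$ and $10$.

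In Theorem 3, condition (\ref{eq:over}) holds for $w_0=\sigma=2$. For every $\sigma>1$ it holds when $|w_0|$ is large enough.

\subsection{Student Distribution}

With $\nu$ degrees of freedom, $\beta=0$, $\gamma=\nu+d$ and $\alpha=\nu/(\nu+d)$. In every dimension, the optimizer of WAIC satisfies
\[
G(\varphi_n)-L_0\asymp n^{-\alpha}(\log n)^{-2-2\alpha}.
\]
Any $\alpha\in(0,1)$ occurs, although the model is correct and has a bounded score. For the one dimensional Cauchy model,
\[
D_n\sim\frac{8}{3\pi\sqrt n\,\log n},\qquad G(\varphi_n)-L_0\asymp\frac1{\sqrt n\,(\log n)^3}.
\]

\section{Basic Lemmas}

This section concerns the model (\ref{eq:model}). Positive constants $c,C$ may depend on the model and on numbers such as $R,\eta,b$ that are fixed before $n\to\infty$. A cube means a cell of the unit lattice. We use the following elementary facts.

\vskip2mm\noindent
(U1) $\nabla^2U$ is bounded, and $U(X)$ and $e^{|\nabla U(X)|}$ have moments of all orders. For $|w|,|w'|\le R$,
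\begin{gather*}
|U(x-w)-U(x-w')|\le C(1+|\nabla U(x)|)|w-w'|,\\
\|\nabla_w^2p(x|w)\|/p(x|w')\le Ce^{C|\nabla U(x)|}.
\end{gather*}
These bounds supply the envelopes for all uniform laws of large numbers below.\\
(U2) $U(x+y)\le C(1+U(x)+U(y))$. Also $U(x-w)/U(w)\to1$ as $|w|\to\infty$.\\
(U3) Let $\theta(K)=\sup_w\sum_B\sup\{e^{-U(x-w)}:x\in B,\ |x-w|\ge K\}$, where $B$ runs over the cubes. Then $\theta(0)<\infty$, and $\theta(K)\to0$ as $K\to\infty$. The set $\{U\le2u\}$ meets $n^{O(1)}$ cubes.\\
(U4) By (\ref{eq:tail}), $nP(\zeta_1>z)/\Lambda_n\to z^{-\alpha}$ for each $z>0$. This ratio is at most $Cz^{-\alpha/2}$ for $z\ge1$, and at most $Cu^{3/2}$ for $z=u^{-3/2}$. Also $\Lambda_n/n=O(n^{-\alpha/2})$.
\vskip2mm

Put $\Psi(b)=\sum_i\psi(\zeta_i/b)$ and $a=\int_1^\infty\psi'(z)z^{-\alpha}dz=1/(\alpha(\alpha+1))$. By (U4),
\begin{equation}\label{eq:Psi}
\EE[\Psi(b)]/\Lambda_n\to ab^{-\alpha},\qquad {\rm Var}[\Psi(b)]=O(\Lambda_n).
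\end{equation}

We also use two inequalities. For independent variables $Y_i\in[0,B]$, Chernoff's method gives
\begin{equation}\label{eq:chernoff}
P\Bigl(\sum Y_i\ge t\Bigr)\le\exp\Bigl\{\Bigl(2\sum\EE Y_i-t\Bigr)/B\Bigr\}.
\end{equation}
For real $k$ and $h\ge0$, considering $k\le1$ and $k>1$ separately gives
\[
\log(1+e^kh)\le\log(1+h)+2k_+\frac{h}{1+h}+k_+^3 .
\]
Since $(h/(1+h))^{3/2}\le\log(1+h)$, H\"older's inequality implies, for functions $k,h$ and any probability $P$,
\begin{equation}\label{eq:holder}
P\log(1+e^kh)\le P\log(1+h)+2\|k_+\|_3\{P\log(1+h)\}^{2/3}+\|k_+\|_3^3 .
\end{equation}

\begin{Lemma}
Fix the sample. For every finitely supported probability $\rho$, there are finite normal mixture priors along which $\CV$, $\WAIC$ and $G$ converge to their values at $\rho$. The infimum of $\WAIC$ over these priors equals its infimum over all probability measures $\rho$.
\end{Lemma}
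\noindent(Proof of Lemma 1)
For $\rho=\sum_j\rho_j\delta_{w_j}$, take the prior proportional to $\sum_j\rho_je^{nL(w_j)}{\cal N}(w_j,t^2I)$ and let $t\to0$. Both criteria are continuous functions of finitely many prior integrals of bounded continuous functions, so they converge. The predictive density converges pointwise, and by Jensen's inequality and (U2) its logarithm is dominated by $C(1+U(x))$. Hence $G$ converges.

If $\WAIC(\rho)<\infty$, then $\rho(U^2)<\infty$. By the law of large numbers, empirical measures of independent draws from $\rho$ then approximate $\WAIC(\rho)$. (Q.E.D.)

\begin{Lemma}
If a sample dependent sequence $\rho=\rho_n$ satisfies $T(\rho)\le L(\hw)+o_p(1)$, then $\rho\to\delta_0$ weakly in probability.
\end{Lemma}
\noindent(Proof of Lemma 2)
For $\eta>0$, the subprobability measures with $\rho(|w|<\eta)\le1-\eta$ form a vaguely compact set ${\cal K}$. On it, $\rho\mapsto p_\rho(x)\le c_0$ is continuous.

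If $p_\rho=q$, the Fourier transform of $\rho$ equals one near the origin, so $\rho=\delta_0$. Hence $G(\rho)>L_0$ on ${\cal K}$. By monotone convergence, each point of ${\cal K}$ has a neighborhood $N$ with $Q[\inf_{\rho\in N}(-\log p_\rho)]>L_0$. A finite cover and the law of large numbers give $\liminf_n\inf_{\cal K}T>L_0$ almost surely. On the other hand, $L(\hw)\le L(0)\to L_0$. (Q.E.D.)

\vskip3mm
In particular $\hw\to0$. The usual Taylor argument then gives $\hw=O_p(n^{-1/2})$ and, for every fixed $R$, w.h.p.
\begin{equation}\label{eq:quad}
L(w)-L(\hw)\ge c|w-\hw|^2\qquad(|w|\le R).
\end{equation}

\noindent{\bf Definition.} For fixed $R>1$, decompose $\rho=(1-\eps)\rho_1+\mu$. Here $\mu$ is the restriction of $\rho$ to $\{|w|>R\}$, $\eps=\|\mu\|$, and $\rho_1$ is a probability on $\{|w|\le R\}$. Put $s=\int|w-\hw|^2d\rho_1$. For any $w$ and any finite measure $\mu$, define
\begin{gather*}
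y_w(x)=\log\frac{p(x|w)}{p(x|\hw)},\qquad v(w)=P_ny_w^2,\qquad h_\mu(x)=\frac{p_\mu(x)}{p(x|\hw)},\\
A(\mu)=P_n\log(1+h_\mu),\qquad J(\mu)=\mu(1+v)-A(\mu),\qquad
\rho_\mu=(1-\|\mu\|)\delta_{\hw}+\mu .
\end{gather*}

The next lemma reduces the minimization of WAIC to that of the convex functional $J$.

\begin{Lemma}
(a) If $\|\mu\|\le1/2$, then $\WAIC(\rho_\mu)-L(\hw)\le J(\mu)+\|\mu\|^2$.\\
(b) If $\WAIC(\rho)\le L(\hw)+o_p(1)$, then $\eps$, $s$ and $A(\mu)$ are $o_p(1)$, and w.h.p.
\[
\WAIC(\rho)-L(\hw)\ge cs+J(\mu)-C\{\eps\,\mu(1+v)+A(\mu)^{4/3}\}.
\]
\end{Lemma}
\noindent(Proof of Lemma 3)
For (a), write $\eps=\|\mu\|$. Use $1-\eps+h_\mu\ge(1-\eps)(1+h_\mu)$, $-\log(1-\eps)\le\eps+\eps^2$, and $V(\rho_\mu)\le\mu(v)$.

For (b), Lemma 2 gives $\eps,s=o_p(1)$. Since $h_\mu\le\eps e^{C(1+U)}$ w.h.p., the law of large numbers and dominated convergence give $A(\mu)=o_p(1)$.

We first treat $\rho_1$. Let $m=o_p(1)$ be its mean and $s_1=\int|w-m|^2d\rho_1$, so that $s=s_1+|m-\hw|^2$. The inequality $\log t\le t-1$ gives
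\[
T(\rho_1)\ge L(m)-P_n\bigl[p_{\rho_1}(X)/p(X|m)-1\bigr].
\]
Expand $p(x|w)$ about $m$. The linear term integrates to zero, so the last average is bounded in absolute value by
\[
\frac{s_1}2\sup_{|w|\le R}\bigl\|P_n[\nabla_w^2p(X|w)/p(X|m)]\bigr\|=o_p(1)\,s_1 .
\]
Here we used the uniform law of large numbers and $\int\nabla_w^2p(x|w)dx=0$.

Next write $w'=w+te$ with $|e|=1$. The function $(y_{w'}-y_w)/t$ does not involve $\hw$, and it extends continuously to $t=0$. Its second moment under $Q$ is positive on the compact set of $(w,t,e)$ with $|w|,|w'|\le R$. Hence w.h.p. $P_n(y_{w'}-y_w)^2\ge c|w'-w|^2$ on this set, and so $V(\rho_1)\ge cs_1$. Together with (\ref{eq:quad}),
\begin{equation}\label{eq:near}
T(\rho_1)+(1-\eps)V(\rho_1)\ge L(\hw)+cs .
\end{equation}

We now add $\mu$. With $\bar y=\rho_1(y)$, expansion of the variance gives
\[
{\rm Var}_\rho\,y\ge(1-\eps){\rm Var}_{\rho_1}y+\mu(y^2)-2|\bar y\,\mu(y)|-\mu(y)^2 .
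\]
We have $P_n\bar y^2\le Cs$ by (U1), and $P_n\mu(y)^2\le\eps\mu(v)$. Therefore
\begin{equation}\label{eq:var}
V(\rho)\ge(1-\eps)V(\rho_1)+\mu(v)-C\sqrt{s\eps\mu(v)}-\eps\mu(v).
\end{equation}
Define $k$ by $e^k=p(x|\hw)/((1-\eps)p_{\rho_1}(x))$. Then
\[
T(\rho)=T(\rho_1)-\log(1-\eps)-P_n\log(1+e^kh_\mu).
\]
Jensen's inequality gives $k\le-\bar y+2\eps$, so $\|k_+\|_3\le C(\sqrt s+\eps)$ under $P_n$. By (\ref{eq:holder}),
\begin{equation}\label{eq:train}
T(\rho)\ge T(\rho_1)+\eps-A(\mu)-C(\sqrt s+\eps)A(\mu)^{2/3}-C(\sqrt s+\eps)^3 .
\end{equation}
Add (\ref{eq:var}) and (\ref{eq:train}), and use (\ref{eq:near}). By Young's inequality and $s=o_p(1)$, half of $cs$ absorbs the terms containing $s$, at the cost of $C\{\eps\mu(v)+A(\mu)^{4/3}\}$. The other terms are bounded using $\eps^2\le\eps\mu(1+v)$. (Q.E.D.)

\begin{Lemma}
We have $\max_i|\log(p(X_i|\hw)/q(X_i))|=o_p(1)$. For $0<\eta<1/10$ and all sufficiently large fixed $R$, the following hold w.h.p.\\
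(a) For $|w|>R$, $|(1+v(w))/U(w)^2-1|\le\eta$ and $L(w)-L(\hw)\ge U(w)/2$.\\
(b) Let $\mu$ be any finite measure on $\{|w|>R\}$. Let $\mu'$ be its restriction to $\{U(w)>(1-\eta)u\}$, and $\mu''=\mu-\mu'$. Then $A(\mu)\le A(\mu')+\eta\,\mu''(U^2)$.
\end{Lemma}
\noindent(Proof of Lemma 4)
The first statement follows from (U1), because $\max_i|\nabla U(X_i)|=o_p(n^t)$ for every $t>0$. For (a), put
\[
e_R(x)=\sup_{|w|>R,\ |w'|\le1}\Bigl|\frac{U(x-w)-U(x-w')}{U(w)}-1\Bigr| .
\]
By (U2), $e_R\le C(1+U)$, and $e_R\to0$ pointwise as $R\to\infty$. Thus $Qe_R^2\to0$, and (a) follows from the law of large numbers.

For (b), we claim that for some $\eta'>0$, w.h.p.,
\[
U(X_i)-U(X_i-w)\le(1-\eta')u\quad\text{for all $i$ and all $w$ with }U(w)\le(1-\eta)u .
\]
If $\beta=0$, this follows from $U(x)\le U(x-w)+U(w)+\frac\gamma2\log2$. If $\beta>0$, then $\max_iU(X_i)\le(1+o_p(1))u$ by (\ref{eq:tail}). The claim is clear when $U(X_i)\le(1-\eta/2)u$. Otherwise $|X_i-w|\ge cu^{1/\beta}$, so $U(X_i-w)\ge cu$, and the claim again holds.

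For each cube $B$ meeting $\{U\le u\}$, let
\[
f_B(x)=\min\Bigl\{n^{1-\eta'},\ \sup_{w\in B}p(x|w)/q(x)\Bigr\}.
\]
Then $Qf_B\le C_0$, where $C_0$ depends only on the model. By (\ref{eq:chernoff}), $P_nf_B\le2C_0+1$ except with probability $\exp(-n^{\eta'})$. A union bound and the first statement give, w.h.p. and for all $\mu$,
\[
A(\mu)-A(\mu')\le P_nh_{\mu''}\le(4C_0+2)\|\mu''\| .
\]
Choose $R$ so that $\eta U(w)^2\ge4C_0+2$ for $|w|>R$. (Q.E.D.)

\vskip3mm
The following bound holds for all measures at once. It shows that outlying observations cannot be fitted more cheaply together than separately.

\begin{Lemma}
For $b,\eta>0$, there are constants $\delta,K>0$ and random variables $E_n\ge0$ such that $\EE[E_n]+P(E_n>0)=O(\Lambda_n/u)$ and the following holds. Let $\Omega$ be the union of the balls of radius $K$ about the points $X_i$ with $\zeta_i>\delta$. Then w.h.p., for every finite measure $\mu$,
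\[
nA(\mu)\le nu^2\{\eta\|\mu\|+b\,\mu(\Omega)\}+\Psi(b)+E_n .
\]
\end{Lemma}
\noindent(Proof of Lemma 5)
By Lemma 4, uniformly in $i$ and $\mu$,
\[
h_\mu(X_i)=(1+o_p(1))\,nu^2\zeta_i\int e^{-U(X_i-w)}d\mu(w).
\]
For $0<a_i\le1$ and $t\ge0$, concavity gives $\log(1+t)\le a_it+\psi(1/a_i)$. It therefore suffices to find weights $a_i$ such that w.h.p.
\begin{equation}\label{eq:dual}
\sum_ia_i\zeta_ie^{-U(X_i-w)}\le\frac\eta2+b1_\Omega(w)\ \text{ for all }w,\qquad
\sum_i\psi(1/a_i)\le\Psi(b)+E_n .
\end{equation}
Choose $\delta\le b$ and $K\ge\sqrt d$ with $7\delta\theta(0)+b\theta(K)\le\eta/2$.

Call $X_i$ {\it remote} if $\zeta_i>u^{-3/2}$, and let $N_i$ be the number of remote points in its cube. Call a remote point {\it crowded} in either of two cases: $N_i\ge6$; or $\zeta_i>\delta$ and another point with $\zeta_j>\delta$ lies within distance $2K$. Set
\[
a_i=\begin{cases}\min\{1,\delta/(N_i\zeta_i)\}&\text{if $X_i$ is crowded},\\ \min\{1,b/\zeta_i\}&\text{otherwise},\end{cases}
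\qquad E_n=\sum_{\rm crowded}\log_+\frac{N_i\zeta_i}{\delta}.
\]
The second inequality in (\ref{eq:dual}) is immediate.

For the first, we bound the sum of $a_i\zeta_i$ over a cube. The points that are not remote give a sum with mean at most $c_0/u^2$ and terms at most $u^{-3/2}$. By (\ref{eq:chernoff}), it exceeds $\delta$ with probability at most $C\exp(-\delta u^{3/2})$. Only $n^{O(1)}$ cubes can contain such points, so w.h.p. it is at most $\delta$ in every cube. The crowded points give at most $\delta$. The uncrowded remote points with $\zeta_i\le\delta$ give at most $5\delta$. These three groups contribute at most $7\delta\theta(0)$ to (\ref{eq:dual}).

The remaining points are more than $2K$ apart, and each has $a_i\zeta_i\le b$. At most one of them is within distance $K$ of $w$, and none is if $w\notin\Omega$. The others contribute at most $b\theta(K)$. This proves (\ref{eq:dual}).

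It remains to estimate $E_n$. Note that $q(X_i)=c_0/(nu^2\zeta_i)$. Given a remote $X_i$, the count $N_i-1$ is binomial with mean at most $c_0u^{-1/2}$. Hence $\EE[N_i1\{N_i\ge6\}\mid X_i]\le Cu^{-5/2}$. Similarly, the second case of crowding has conditional probability at most $Cu^{-2}$. Consequently,
\begin{align*}
\EE\sum_{\rm crowded}\Bigl(1+\log_+\frac{N_i\zeta_i}\delta\Bigr)
&\le Cu^{-5/2}\,n\EE[1+\log_+\zeta_1;\ \zeta_1>u^{-3/2}]\\
&\quad+Cu^{-2}\,n\EE[1+\log_+\zeta_1;\ \zeta_1>\delta].
\end{align*}
By (U4), this is $O(\Lambda_n/u)$. (Q.E.D.)

\begin{Lemma}
Let $\chi(t)=t-\log(1+t)\ge0$. If $\eps\le1/2$ and $|\hw|\le1$, then
\begin{gather*}
|G(\rho_1)-G(\delta_{\hw})|\le C(s+|\hw|\sqrt s),\\
Q\chi(p_\mu/q)-C(|\hw|^2+s+\eps)^{7/6}\le G(\rho)-G(\rho_1)\le2\eps .
\end{gather*}
\end{Lemma}
\noindent(Proof of Lemma 6)
By Jensen's inequality and $\log t\le t-1$,
\[
{\cal L}(\hw)-\int\{Qe^{y_w}-1\}\,d\rho_1(w)\le G(\rho_1)\le\rho_1({\cal L}).
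\]
On $|w|\le R$, both ${\cal L}(w)$ and $Qe^{y_w}$ have bounded Hessians. Their gradients at $\hw$ are $\pm\nabla{\cal L}(\hw)=O(|\hw|)$. This proves the first line.

For the second, put $g=p_\mu/q$ and $e^k=q/((1-\eps)p_{\rho_1})$. Then $Qg=\eps$ and
\[
G(\rho)-G(\rho_1)=-\log(1-\eps)-Q\log(1+e^kg).
\]
The upper bound follows at once. By Jensen's inequality and (U1), $\|k_+\|_3\le C(|\hw|+\sqrt s+\eps)$ under $Q$. The lower bound follows from (\ref{eq:holder}) and $Q\log(1+g)\le\eps\le-\log(1-\eps)$. (Q.E.D.)

\section{Proof of Theorems}

\subsection{Proof of Theorem 1, Construction}

Define
\[
\mu_*=\frac1{nu^2}\sum_{i:\,1<\zeta_i\le u}\Bigl(1-\frac1{\zeta_i}\Bigr)\delta_{X_i}.
\]
It has $O_p(\Lambda_n)$ atoms, and $U(X_i)=(1+o(1))u$ at each of them. By Lemma 4, uniformly over the atoms,
\[
1+v(X_i)=(1+o_p(1))u^2,\qquad h_{\mu_*}(X_i)\ge(1+o_p(1))(\zeta_i-1).
\]
By (U4), $n\|\mu_*\|^2=o_p(\Lambda_n)$ and $\EE\sum_{\zeta_i>u}\psi(\zeta_i)=o(\Lambda_n)$. Hence Lemma 3(a) gives
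\begin{equation}\label{eq:construct}
n\{\WAIC(\rho_{\mu_*})-L(\hw)\}\le-\Psi(1)+o_p(\Lambda_n).
\end{equation}
By Lemma 1, $nD_n\ge\Psi(1)-o_p(\Lambda_n)$.

\subsection{Proof of Theorem 1, Lower Bound for WAIC}

Fix $0<b<1$. Take $\eta<1/10$ so small that
\[
(1-2\eta)-\frac{(1+\eta)(b+\eta)}{(1-\eta)^2}\ge\frac{1-b}2,
\]
and take $R$ as in Lemma 4. Let $\WAIC(\rho)\le L(\hw)+o_p(1)$. By Lemmas 3(b) and 4(a), w.h.p.
\[
\WAIC(\rho)-L(\hw)\ge cs+(1-2\eta)\mu(U^2)-(1+\eta)A(\mu).
\]
Apply Lemma 5 to $\mu'$, for which $u^2\|\mu'\|\le(1-\eta)^{-2}\mu'(U^2)$. With Lemma 4(b), this gives
\begin{equation}\label{eq:Abound}
A(\mu)\le\frac{b+\eta}{(1-\eta)^2}\,\mu(U^2)+\frac{\Psi(b)+E_n}n .
\end{equation}
Therefore w.h.p.
\begin{equation}\label{eq:main}
\WAIC(\rho)-L(\hw)\ge cs+\frac{1-b}2\,\mu(U^2)-(1+\eta)\frac{\Psi(b)+E_n}{n}.
\end{equation}

Choose $\rho$ with $\WAIC(\rho)\le L(\hw)-(1-\eta)D_n$. Then w.h.p.
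\begin{equation}\label{eq:upper}
(1-\eta)\,nD_n\le(1+\eta)(\Psi(b)+E_n).
\end{equation}
Let $b\uparrow1$ and $\eta\downarrow0$, and use (\ref{eq:Psi}) and (\ref{eq:construct}). We obtain $nD_n=\Psi(1)+o_p(\Lambda_n)$.

If $d<3\beta$, then $\Lambda_n\to0$. Hence $\Psi(b)=E_n=0$ w.h.p., and (\ref{eq:upper}) proves (1).

If $d=3\beta$, then $nP(\zeta_1>z)\to\kappa/z$. The Poisson limit theorem gives the limit law in (2). This law has mass $e^{-\kappa}$ at zero, so $\limsup P(D_n=0)\le e^{-\kappa}$. Conversely, $E_n=0$ w.h.p. and $P(\Psi(b)=0)\to e^{-\kappa/b}$. So (\ref{eq:upper}) gives $\liminf P(D_n=0)\ge e^{-\kappa/b}$ for every $b<1$.

If $d>3\beta$, then $\Lambda_n\to\infty$, and (3) follows from (\ref{eq:Psi}) and Chebyshev's inequality. (Q.E.D.)

\subsection{Proof of Theorem 2, Parts (1) and (2)}

Let $\rho$ be the posterior of $\varphi_n$. Fix $b=1/2$, and fix $\eta$ and $R$ as in Section 6.2. Note that $G(\delta_{\hw})-L_0=O_p(1/n)$.

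By (\ref{eq:jensen}), (\ref{eq:quad}) and Lemma 4(a), w.h.p.
\[
\CV(\rho)-L(\hw)\ge c(1-\eps)s+\mu(U)/2 .
\]
Thus $s+\eps$ is $O_p(1/n)$ or $o_p(1/n)$ in the two cases of (1). Lemma 6 proves (1).

Under the hypothesis of (2), inequality (\ref{eq:main}) gives $s+\mu(U^2)=O_p((1+\Lambda_n)/n)$. Lemma 6 then gives the upper bound.

For sharpness, let $d>3\beta$ and $m=\hw+t\sqrt{\Lambda_n/n}\,(1,0,\dots,0)$, where $t>0$ is a constant. Put $\rho=(1-\|\mu_*\|)\delta_m+\mu_*$. The derivation of (\ref{eq:construct}) remains valid with $m$ in place of $\hw$, since it uses only $|m|\le1$ and $|m|(1+\max_i|\nabla U(X_i)|)=o_p(1)$. Since $\nabla^2L$ is bounded,
\[
\WAIC(\rho)-L(\hw)\le(Ct^2-a+o_p(1))\Lambda_n/n .
\]
This is negative w.h.p. if $t$ is small. By Lemma 6 with $\rho_1=\delta_m$,
\[
G(\rho)-L_0\ge{\cal L}(m)-L_0-o_p(\Lambda_n/n)\ge ct^2\Lambda_n/n
\]
w.h.p. Lemma 1 replaces $\rho$ by the posterior of a smooth proper prior. (Q.E.D.)

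\subsection{Proof of Theorem 2, Part (3)}

Keep $b$, $\eta$ and $R$ as above, and put $e_n=(1+\Lambda_n/u^2)/n$. By (\ref{eq:main}),
\begin{equation}\label{eq:budget}
\mu(U^2)\le8\{\Psi(1/2)+E_n\}/n+o_p(1/n).
\end{equation}
With (\ref{eq:Abound}), both $\mu(U^2)$ and $A(\mu)$ are $O_p((1+\Lambda_n)/n)$. By (U4), $((1+\Lambda_n)/n)^{4/3}=o(e_n)$. So the error terms in Lemma 3 are $o_p(e_n)$.

Compare $\rho$ with $\rho_{\mu'}$. By near optimality and Lemmas 3 and 4,
\begin{align*}
o_p(1/n)&\ge\WAIC(\rho)-\WAIC(\rho_{\mu'})\\
&\ge cs+J(\mu)-J(\mu')-o_p(e_n)\ \ge\ cs+(1-2\eta)\mu''(U^2)-o_p(e_n).
\end{align*}
Hence
\begin{equation}\label{eq:small}
s+\mu''(U^2)=o_p(e_n),\qquad \eps\le2u^{-2}\mu(U^2)+o_p(e_n).
\end{equation}
In particular $\eps=O_p(e_n)$, and Lemma 6 gives
\begin{equation}\label{eq:sandwich}
Q\chi(p_\mu/q)-o_p(e_n)\le G(\rho)-G(\delta_{\hw})\le2\eps+o_p(e_n).
\end{equation}

If $d<5\beta$, then $\Lambda_n/u^2\to0$. So $\eps=o_p(1/n)$, and the assertion follows.

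Now let $d\ge5\beta$, so that $e_n\le C\Lambda_n/(nu^2)$ and $\Lambda_n\to\infty$. By (\ref{eq:Psi}), (\ref{eq:budget}) and (\ref{eq:small}), w.h.p. $\eps\le C_1\Lambda_n/(nu^2)$ for a constant $C_1$. This proves the upper bound.

For the lower bound, we first show that a fixed fraction of this mass lies near outlying observations. By Theorem 1(3) and Lemma 3(b),
\[
nA(\mu)\ge-nJ(\mu)\ge(a-o_p(1))\Lambda_n .
\]
Apply Lemma 5 with new constants $b_1$ and $\eta_1$ satisfying $b_1^{-\alpha}\le1/4$ and $\eta_1C_1\le a/4$. With the resulting $\delta$, $K$ and $\Omega$, we obtain w.h.p.
\begin{equation}\label{eq:mass}
\mu(\Omega)\ge\frac{a\Lambda_n}{4b_1nu^2}.
\end{equation}

We next show that this mass is partly wasted in prediction. The set $\Omega$ consists of $M$ balls, and w.h.p. $M\le2\delta^{-\alpha}\Lambda_n$. Split the restriction of $\mu$ to $\Omega$ into measures $\mu_i$, one on each ball. On the half ball
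\[
\{x:\ |x-X_i|\le1,\ (x-X_i)\cdot X_i\ge0\}
\]
we have $|x|\ge|X_i|$. Hence, on this set,
\[
q(x)\le\bar q:=\frac{c_0}{\delta nu^2},\qquad p_{\mu_i}(x)\ge c_2\|\mu_i\|,
\]
where $c_2>0$ depends only on $K$ and the model.

The function $\chi$ is increasing and convex, with $\chi(0)=0$. So it is superadditive, and $t\mapsto t\chi(z/t)$ is nonincreasing. Therefore
\[
Q\chi(p_\mu/q)\ge\sum_iQ\chi(p_{\mu_i}/q)
\ge\frac{\omega_d}2\,\bar q\sum_i\chi\Bigl(\frac{c_2\|\mu_i\|}{\bar q}\Bigr)
\ge\frac{\omega_d}2\,\bar qM\,\chi\Bigl(\frac{c_2\mu(\Omega)}{\bar qM}\Bigr).
\]
The right side is nonincreasing in $M$, so $M$ may be replaced by $2\delta^{-\alpha}\Lambda_n$. By (\ref{eq:mass}), the argument of $\chi$ is then bounded away from zero. Thus w.h.p. $Q\chi(p_\mu/q)\ge c\Lambda_n/(nu^2)$, and (\ref{eq:sandwich}) completes the proof. (Q.E.D.)

\subsection{Proof of Theorem 3, Cross Validation}

Condition (\ref{eq:over}) implies $w_0\ne0$, and we may assume $w_0>0$. Here $\hw$ is the sample mean. Rescale the prior to $g_\tau(w)=(\tau^2+w_0^2)/(\tau^2+w^2)$. Take a smooth function $0\le\xi\le1$ that vanishes for $|w|\le w_0/4$ and equals one for $|w|\ge w_0/2$. Put $f_\tau=\xi g_\tau$. Each derivative of $f_\tau$ is bounded uniformly in $\tau$, and $f_\tau$ is uniformly positive near $w_0$.

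Let $F(y,t)=\log\EE f_\tau(y+\sqrt tZ)$, where $Z\sim{\cal N}(0,1)$. Its derivatives near $(w_0,0)$ are bounded uniformly in $\tau$, and $F_t(y,0)=f_\tau''(y)/(2f_\tau(y))$. Let $\CV_0$ be the CV of the flat prior. The definition of CV gives the following identity, which is a case of Lemma 1 of \citet{W15}:
\[
\CV(f_\tau)-\CV_0=\frac1n\sum_iF\Bigl(\hw-\frac{X_i-\hw}{n-1},\frac1{n-1}\Bigr)-F\Bigl(\hw,\frac1n\Bigr).
\]
By Taylor expansion, $n^2\{\CV(f_\tau)-\CV_0\}={\cal M}(\tau)+o_p(1)$ uniformly in $\tau>0$, where
\[
{\cal M}(\tau)=F_t(w_0,0)+\frac{\sigma^2}2F_{yy}(w_0,0)=2(2+\sigma^2)w_0^2z^2-(1+\sigma^2)z,
\qquad z=\frac1{\tau^2+w_0^2}.
\]
This is the average mathematical relation of \citet{W15}. It is a strictly convex quadratic in $z$, minimized at $\tau=\tau_*$. The same expansion holds for $g_{\tau_*}$ without the cutoff.

The posterior of $g_\tau$ is a mixture of the posterior of $f_\tau$ and a probability on $\{|w|\le w_0/2\}$. By (\ref{eq:jensen}), the CV of the latter is at least $L(\hw)+c$ w.h.p. On the other hand, $\CV(f_\tau)=L(\hw)+O_p(1/n)$ uniformly in $\tau$. Since CV is concave in the posterior, w.h.p. $\CV(g_\tau)\ge\CV(f_\tau)$ for all $\tau$. It follows that ${\cal M}(\tau_C)\le{\cal M}(\tau_*)+o_p(1)$, and so $\tau_C\to\tau_*$. (Q.E.D.)

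\subsection{Proof of Theorem 3, WAIC and Generalization Loss}

Let $\rho_\tau$ be the posterior and $\eps(\tau)=\rho_\tau(|w|<w_0/2)$. For each $\delta>0$, $g_\tau$ is uniformly bounded on $|w|\ge\delta$. Also $\int g_\tau e^{-n(w-\hw)^2/2}dw\ge c/\sqrt n$ for all $\tau$, w.h.p. Hence
\begin{equation}\label{eq:two}
\sup_\tau\int_{|w|\ge\delta,\ |w-w_0|\ge\delta}(1+w^6)\,d\rho_\tau=o_p(1).
\end{equation}

The probability measures with sixth moment at most $C$ form a weakly compact set. On it, $\log p_\rho(x)$ and ${\rm Var}_\rho[\log p(x|w)]$ are continuous in $\rho$ and dominated by $C(1+x^2)$. So the uniform law of large numbers applies. Put $r(x)=p(x|0)/p(x|w_0)$ and
\[
H_0(\eps)=-Q\log(1-\eps+\eps r),\qquad H(\eps)=H_0(\eps)+\eps(1-\eps)Q(\log r)^2 .
\]
By (\ref{eq:two}), uniformly in $\tau$,
\[
\WAIC(\varphi_\tau)=L_0+H(\eps(\tau))+o_p(1),\qquad G(\varphi_\tau)=L_0+H_0(\eps(\tau))+o_p(1).
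\]

Under $Q$, $\log r$ is normal with mean $-w_0^2/2$ and variance $\sigma^2w_0^2$. Thus $H(0)=0$, $H(1)=w_0^2/2$, and
\[
H'(0)=1-Qr+Q(\log r)^2<0
\]
by (\ref{eq:over}). Hence $\Delta=-\min_{[0,1]}H$ is positive, and all minimizers of $H$ lie in a compact subset of $(0,1)$.

The function $\eps(\tau)$ is continuous and tends to one as $\tau\to0$. It is $o_p(1)$ uniformly when $\tau$ is bounded away from zero. In particular $G(\varphi_{\tau_C})=L_0+o_p(1)$. By the intermediate value theorem, w.h.p. $\eps(\tau)$ takes a value that minimizes $H$. Therefore $H(\eps(\tau_W))=-\Delta+o_p(1)$. Since $H_0\le H$, the bound for $G(\varphi_{\tau_W})$ follows.

Finally, for small fixed $\delta$ and uniformly in $\tau$,
\[
\frac1n\log\frac{\rho_\tau(|w-w_0|<\delta)}{\rho_\tau(|w|<\delta)}
=\frac{\log\min\{\tau,1\}}n+\frac{w_0^2}2+O(\delta)+o_p(1).
\]
Indeed, the prior density near $w_0$ is of order $\tau/(1+\tau^2)$, and the prior mass of $\{|w|<\delta\}$ is of order $1/(1+\tau)$. At $\tau_W$ the left side is $o_p(1)$, by (\ref{eq:two}) and because $\eps(\tau_W)$ stays away from zero and one. Letting $\delta\to0$ proves the theorem. (Q.E.D.)

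\section{Discussions}

\subsection{Summary of Results}

Our results do not contradict the expansions of \citet{W15} for a fixed prior. They show that the equivalence does not pass to optimizers without a further condition.

In Theorem 3, the second order term has a unique nondegenerate minimum. The priors can converge to a point mass only at $0$, which differs from $w_0$. So neither the second order term nor the set of divergent parameters in that paper reveals the divergence of the WAIC optimizer.

The difference between the criteria can go either way. WAIC can reward a posterior with several modes, whereas by (\ref{eq:jensen}) CV cannot. This helps prediction in the unrealizable case of Theorem 3, and harms it in the realizable case of Theorem 2.

\subsection{Higher Order Corrections of WAIC}

WAIC is obtained from CV by truncating a cumulant expansion. One might try to remove the gap by keeping more terms. Let $C_j(\rho)$ be the sample average of the $j$th posterior cumulant of $\log p(X_i|w)$.

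\begin{Proposition}
In the model (\ref{eq:model}), let ${\rm IC}=T+\sum_{j=2}^kb_jC_j$, with $k\ge2$ and fixed real $b_j$. If $d>(k+1)\beta$, then for some $c>0$, w.h.p.,
\[
\inf_\varphi{\rm IC}(\varphi)\le L(\hw)-c\,P\bigl(e^{U(X)}>nu^k\bigr),\qquad
\text{where}\quad nP\bigl(e^{U(X)}>nu^k\bigr)\to\infty .
\]
\end{Proposition}
\noindent(Proof of Proposition 1)
The divergence follows from (\ref{eq:tail}). For a constant $B>1$, let $\mu$ put mass $1/(Bnu^k)$ at each of the $N$ points with $1\le e^{U(X_i)}/(Bnu^k)\le2$. By (\ref{eq:tail}), $N/(nP(e^{U(X)}>nu^k))$ tends in probability to a positive constant. As in Section 6.1,
\[
T(\rho_\mu)\le L(\hw)-(\log2-o_p(1))N/n .
\]
A cumulant of order $j\ge2$ is bounded by a constant times the $j$th absolute moment about any point. Hence, by (U2), w.h.p.
\[
|C_j(\rho_\mu)|\le CP_n\mu(|y|^j)\le Cu^k\|\mu\|=CN/(Bn),
\]
where $C$ does not depend on $B$. Take $B$ large, and approximate $\rho_\mu$ as in Lemma 1. (Q.E.D.)

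\vskip3mm
Thus no finite number of cumulants removes the gap in any Student model. In contrast, the mean based version of WAIC described by \citet{GHV} equals $2\rho(L)-T(\rho)$, which is at least $\rho(L)$. The proof of Theorem 2(1) uses only this inequality and the value at $\delta_{\hw}$. So that version has the same guarantee as CV.

\section{Conclusion}

We determined the minimum of WAIC over all priors, and the generalization error of its optimizer, in location models ranging from normal to Student. The minimum separates from that of CV at dimension $3\beta$, and the generalization error separates at dimension $5\beta$. In an unrealizable model, one hyperparameter is enough to separate the two criteria.

The results are asymptotic, and the logarithmic rates may be hard to observe at moderate sample sizes. The leading constant in Theorem 2(3) and the critical dimensions of regression models remain open.

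\end{document}
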